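# Adversarially Robust Replay for Convex Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many past examples a continual learner must keep when future data may depend on the models it has published. The learner receives convex Lipschitz losses one at a time and must always hold an $\varepsilon$-minimizer of their running average. If the stream is fixed in advance, a replay buffer of $\tilde O(\varepsilon^{-2})$ examples suffices in every dimension. For adaptive streams, the best dimension-free bound from existing methods is $\tilde O(\varepsilon^{-3})$. We close this gap at every level of smoothness: for $\nu$-Hölder gradients, the optimal buffer size in the first-order oracle model is $\tilde\Theta(\varepsilon^{-(3+\nu)/(1+\nu)})$. Adaptivity thus costs a full factor $1/\varepsilon$ for nonsmooth losses and at most logarithmic factors for smooth ones. The upper bound is attained by Snapshot Replay, which estimates the gradient of the whole history from single-use random snapshots. The lower bound allows any buffer policy, unlimited memory for past oracle answers, and exponentially many gradient queries.

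## 1 Introduction

Replay is a standard remedy for forgetting in continual learning [1]. Losses $f_1,\dots,f_T$ arrive in sequence, and the learner retains a few of them for retraining. After round $t$ it publishes a model $w_t$, which should be almost as good as joint training on everything seen so far:

$$
\Delta_t(w_t)\le\varepsilon\quad\text{for all }t\le T,\qquad \Delta_t(w):=F_t(w)-\min_{\mathcal W}F_t,\qquad F_t:=\frac1t\sum_{j=1}^t f_j. \tag{1}
$$

For convex Lipschitz losses fixed in advance, it is enough to run SGD on a reservoir sample of size $\tilde O(\varepsilon^{-2})$ (see, e.g., [2]). A deployed model, however, influences its later data. Since $w_t$ carries information about the buffer, later losses can push the optimum toward a region where the buffer misrepresents the past.

Two general remedies are known. One can enlarge the sample until it is accurate on the whole domain [3], which takes $\tilde O(d/\varepsilon^2)$ examples in dimension $d$. One can also switch to an independent sample whenever the stream grows by a factor $1+\varepsilon$ [4], which takes $\tilde O(\varepsilon^{-3})$ examples even for smooth losses. This leaves the following question: *how large must a replay buffer be, independently of the dimension, when the data react to the model?* It is the convex learning case of the question of what robustness costs in streaming [3, 4]. To our knowledge it was unresolved for both smooth and nonsmooth losses.

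Our starting point is the randomized snapshotting scheme of Deng, Kamani and Mahdavi [5] for distributionally robust federated learning. They freeze a variable during each stage, draw a time index before the stage begins, and use the state at that index to estimate an accumulated gradient without bias. We observe that such an estimate remains unbiased when an adversary generates the history, because nothing published depends on the index until the stage ends. Each snapshot then serves once, so the buffer size is governed by the variance of the estimate. We reduce this variance by linking the stages, and prove that the resulting size is optimal.

**Contributions.**

- We give an algorithm that achieves (1) on adaptive streams with $\tilde O(\varepsilon^{-(3+\nu)/(1+\nu)})$ examples when gradients are $\nu$-Hölder. For smooth losses this improves $\tilde O(\varepsilon^{-3})$ to $\tilde O(\varepsilon^{-2})$.
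- We prove a lower bound that matches up to logarithmic factors for every $\nu\in[0,1]$, including the dependence on the Hölder constant.
- We show that oblivious streams need $\tilde\Theta(\varepsilon^{-2})$ examples in the same model. The two kinds of stream are therefore polynomially separated for every $\nu<1$.

| Losses | Oblivious stream | Adaptive, previous upper bound | Adaptive, this paper (tight) |
|---|---|---|---|
| Lipschitz | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |
| $\nu$-Hölder gradient | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-(3+\nu)/(1+\nu)}$ |
| Smooth | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ |

*Table 1: Dimension-free buffer sizes for a constant Hölder parameter. The table and the notation $\tilde O,\tilde\Theta$ omit factors polylogarithmic in $T$, $1/\varepsilon$ and the inverse failure probability.*

## 2 Related Work

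**Learning from a buffer.** Kar et al. [6] pointed out that a reservoir sample does not give unbiased loss estimates at a model trained on it, and used uniform convergence instead. Andoni et al. [2] study the space needed for streaming SVMs, and Chen et al. [7] prove memory bounds for continual PAC learning. Mavrothalassitis et al. [8] track minimizers of prefix averages with an SVRG-type [9] estimator close to ours. They count gradient calls under strong convexity, with all past losses available.

**Adversarially robust streaming.** Uniform sampling is robust at sizes governed by the log-cardinality or Littlestone dimension of the query class [3, 10]. Sketch switching [4] pays a factor equal to the number of output changes. Differential privacy reduces this factor to its square root for scalar outputs [11], but the corresponding bounds for convex minimization depend polynomially on $d$ [12]. Separations from oblivious streaming are known for a problem built from adaptive data analysis [13] and for graph coloring [14]. The closest precedent for our upper bound is the difference-estimator framework of Woodruff and Zhou [15], from which we take the dyadic arrangement of stages. Tree-structured gradient estimates also appear in private optimization [16].

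**Tracing and overfitting.** Our adversary identifies stored examples and then makes them useless, following Hardt and Ullman [17] and Steinke and Ullman [18]. It uses an inner-product test as in [19]. Attias et al. [20] showed that accurate convex learners can be traced in this way. Attaching a direction to each subset of the data goes back to [21, 22], and hiding random directions from an oracle algorithm is standard [23]. Our construction combines these devices so that the attack can be repeated $\Omega(1/\varepsilon)$ times against one fixed past, using only appended linear losses.

## 3 Snapshot Replay

Let $\mathcal W$ be a nonempty closed convex subset of the Euclidean unit ball of $\mathbb R^d$, with projection $\Pi_{\mathcal W}$. In round $t$ an *adaptive* adversary sees $w_1,\dots,w_{t-1}$ and commits to a loss $f_t$. It does not see the learner's buffer or random bits. An *oblivious* adversary fixes all losses in advance.

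**Definition 1 (Replay learner).** A learner with buffer size $s$ maintains index sets $B_t\subseteq B_{t-1}\cup\{t\}$ with $B_0=\emptyset$ and $|B_t|\le s$. It accesses losses only through an oracle. In round $t$ it may request $f_j(w)$ and a subgradient $\nabla f_j(w)$ for any $j\in B_{t-1}\cup\{t\}$ and $w\in\mathcal W$. It then chooses $B_t$ and publishes $w_t\in\mathcal W$. It may randomize and may remember all oracle answers. We call a run *$\varepsilon$-accurate* if (1) holds.

Here $\nabla f_j$ is a fixed selection of subgradients, and $\nabla F_t$ denotes their average.

### 3.1 The proposed algorithm

**Periodic model updating.** Let $\alpha=\varepsilon/100$, $t_0=\lceil1/\alpha\rceil$ and $t_k=\lfloor(1+\alpha)t_{k-1}\rfloor+1$. Let $K$ be the last index with $t_K\le T$, so that $K=O(\varepsilon^{-1}\log T)$. We assume $K\ge1$, since shorter streams can be stored in full. After round $t_0$, the model changes only at the times $t_k$. Stage $k$ produces a model $x_k$ and an estimate $v_k$ of $\nabla F_{t_k}(x_k)$.

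**Snapshots of the history.** A snapshot for stage $k$ is a uniform index $J\in[t_k]$, drawn before the stream starts. The loss $f_J$ is stored when it arrives. Given an earlier stage $a$, called the *anchor*, define

$$
r_a(x;J)=\nabla f_J(x)-\mathbf 1\{J\le t_a\}\nabla f_J(x_a),\qquad G_{k,a}(x;J)=r_a(x;J)+\frac{t_a}{t_k}v_a .
$$

The only bias of this estimate is the error inherited from the anchor:

$$
\mathbb E_J\,G_{k,a}(x;J)=\nabla F_{t_k}(x)+\frac{t_a}{t_k}\big(v_a-\nabla F_{t_a}(x_a)\big). \tag{2}
$$

To compute $x_k$ we use anchor $k-1$. To compute $v_k$ we use anchor $k-b(k)$, where $b(k)$ is the largest power of two dividing $k$. Errors then pass through at most $h=\lfloor\log_2K\rfloor+1$ anchors.

> **Algorithm 1: Snapshot Replay**
>
> **Input:** times $t_0,\dots,t_K$, step size $\eta$, sample sizes $n,m_1,\dots,m_K$.
>
> 1. For each $k\in[K]$, draw independent uniform indices $J_{k,1},\dots,J_{k,n},J'_{k,1},\dots,J'_{k,m_k}$ from $[t_k]$. Store $f_j$ on arrival if $j\le t_0$ or $j$ was drawn.
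> 2. For $t\le t_0$, publish an $\varepsilon/2$-minimizer of $F_t$ found by subgradient descent. Set $x_0=w_{t_0}$ and $v_0=\nabla F_{t_0}(x_0)$.
> 3. In round $t_k$, for $k=1,\dots,K$:
>    - Set $y_1=x_{k-1}$ and $y_{i+1}=\Pi_{\mathcal W}\big(y_i-\eta\,G_{k,k-1}(y_i;J_{k,i})\big)$ for $i\in[n]$.
>    - Publish $x_k=\frac1n\sum_{i=1}^ny_i$.
>    - Set $v_k=\frac1{m_k}\sum_{i=1}^{m_k}G_{k,k-b(k)}(x_k;J'_{k,i})$.
> 4. In all other rounds, publish the previous model.

## 4 Convergence Analysis

This section states the guarantees for adaptive and oblivious streams. Proofs are in the appendices.

**Technical challenge.** A plain snapshot gradient has variance of order one, which leads to $\varepsilon^{-2}$ snapshots in each of roughly $1/\varepsilon$ stages. Subtracting the gradient at an anchor clearly helps if the model moves little. Without strong convexity, however, the minimizer can cross the domain in every stage. We use instead that the old model remains nearly optimal *in value*. Convexity then forces the individual gradients at the two models to be close on average, to an extent determined by smoothness.

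**Assumption 1 (Convex Lipschitz losses).** Each $f_t:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz.

**Assumption 2 (Hölder gradients).** For known $\nu\in[0,1]$ and $H\ge1$, all $g\in\partial f_t(x)$ and $g'\in\partial f_t(y)$ satisfy $\|g-g'\|\le H\|x-y\|^\nu$, where $0^0=1$.

The case $\nu=1$ is smoothness. The case $\nu=0$, $H=2$ adds nothing to Assumption 1.

**Definition 2 (Resolution).** For $\varepsilon\in(0,1)$, let

$$
\rho=\max\big\{\varepsilon,\ (\varepsilon/H)^{1/(1+\nu)}\big\},\qquad \Lambda=4\varepsilon/\rho^2 .
$$

Up to constants, $\rho$ is the shortest distance over which a loss can rise $\varepsilon$ above its tangent plane. Note that $\varepsilon\le\rho\le\sqrt\varepsilon$ and $\Lambda\ge4$.

### 4.1 Adaptive streams

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $T\ge3$ and $\varepsilon,\delta\in(0,1)$. Put $L=\ln(3K/\delta)$ and run Algorithm 1 with*

$$
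\eta=\frac1{600\Lambda},\qquad n=\Big\lceil\frac{10L}{\eta\varepsilon}\Big\rceil,\qquad m_k=\Big\lceil\frac{10^6\Lambda\,b(k)h^2L}{\varepsilon}\Big\rceil .
$$

*In every dimension and against every adaptive adversary, the run is $\varepsilon$-accurate with probability at least $1-\delta$. The buffer size is always at most*

$$
O\Big(\frac{\log T}{\varepsilon\rho^2}\,\log^4\frac{2\log T}{\varepsilon\delta}\Big).
$$

The proof is in Appendix A. Each snapshot costs at most two gradient evaluations, and the total number of oracle calls does not depend on $d$.

### 4.2 Oblivious streams

The next statement gives the baseline. Its first part is folklore. From here on, $c,C,\varepsilon_0$ denote positive absolute constants.

**Proposition 2.** *Let Assumptions 1 and 2 hold, for any $\nu$ and $H$.*

1. *A buffer of size $O(\varepsilon^{-2}\log(2T/\delta))$ gives $\varepsilon$-accuracy with probability $1-\delta$ on every oblivious stream.*
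2. *Let $\varepsilon\le\varepsilon_0$, $T\ge2\lceil\varepsilon^{-2}\rceil$ and $Q\ge1$, and let $\mathcal W$ be the unit ball in dimension $d\ge C\ln(2Q)$. Every learner with at most $Q$ queries and $s\le c\varepsilon^{-2}$ is $\varepsilon$-accurate with probability less than $2/3$ on some oblivious stream.*

The proof is in Appendix C.

## 5 A Matching Lower Bound

One might hope to beat Theorem 1 by reusing snapshots or by choosing examples more carefully. The next theorem rules this out.

**Theorem 3.** *Let $\nu\in[0,1]$, $H\ge1$, $\varepsilon\le\varepsilon_0$, $T\ge1/(\varepsilon\rho^2)$ and $Q\ge1$. Let $\mathcal W$ be the unit ball in dimension $d\ge C(\varepsilon^{-7}+\varepsilon^{-2}\ln Q)$. There is a randomized adaptive adversary obeying Assumptions 1 and 2 against which every replay learner with at most $Q$ queries and buffer size*

$$
s\le\frac{c}{\varepsilon\rho^2}
$$

*is $\varepsilon$-accurate with probability at most $1/10$.*

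The proof is in Appendix B. By Theorems 1 and 3, for small $\varepsilon$ and $T\ge1/(\varepsilon\rho^2)$, the optimal dimension-free buffer size among learners making $e^{o(d)}$ queries is

$$
\tilde\Theta\Big(\frac1{\varepsilon\rho^2}\Big)=\tilde\Theta\Big(\min\Big\{\varepsilon^{-3},\ H^{\frac2{1+\nu}}\,\varepsilon^{-\frac{3+\nu}{1+\nu}}\Big\}\Big).
$$

For $H$-smooth losses, the price of adaptivity is thus $\min\{H,1/\varepsilon\}$ up to logarithms. Both proofs give the formula the same meaning. While the stream doubles in length, the model may have to change about $1/\varepsilon$ times, and each change uses up about $\rho^{-2}$ stored examples.

## 6 Conclusion

We determined, up to logarithmic factors, the dimension-free replay buffer size for convex continual learning on adaptive streams. Single-use random snapshots attain it at every level of smoothness. Our lower bound counts stored losses in the oracle model. It does not bound the bits used by a learner that reads descriptions of the losses, nor does it address special families such as generalized linear losses. The exact dependence on $d$ in moderate dimension also remains open.

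## Appendix A. Proof of Convergence of Snapshot Replay (Theorem 1)

### A.1 Preliminary

Let $\mathcal F_k$ be generated by the adversary's random bits and the snapshot indices of stages $1,\dots,k$. Let $\omega(k)\le h$ be the number of ones in the binary expansion of $k$. Define the event

$$
\mathcal E_k=\Big\{\Delta_{t_k}(x_k)\le\varepsilon/2\ \text{ and }\ \|v_k-\nabla F_{t_k}(x_k)\|\le\alpha\,\omega(k)/h\Big\}.
$$

The event $\mathcal E_0$ always holds.

We use the vector Bernstein inequality [24, Lemma 2]. If $\xi_1,\dots,\xi_m$ are i.i.d. in a Hilbert space, with $\|\xi_i\|\le D$ and $\mathbb E\|\xi_i\|^2\le\sigma^2$, then with probability at least $1-2e^{-L}$,

$$
\Big\|\frac1m\sum_i\xi_i-\mathbb E\xi_1\Big\|\le\frac{2DL}m+\sqrt{\frac{2\sigma^2L}m}. \tag{3}
$$

### A.2 Overview of the Proof

We establish $\mathcal E_k$ by induction. Lemma 1 shows that the adversary cannot bias the snapshots. Lemmas 2–4 show that, near the optimum, their variance is at most proportional to the age of the anchor. Lemmas 5 and 6 then give the two parts of $\mathcal E_k$. An anchor of age $2^i$ needs $2^i$ times as many snapshots but is used at most $K/2^i$ times, so every age has the same total budget.

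### A.3 Proof of Technical Lemmas

**Lemma 1 (Fresh snapshots).** *The losses $f_1,\dots,f_{t_k}$ and the pairs $(x_a,v_a)$ with $a<k$ are $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, the indices of stage $k$ are i.i.d. uniform on $[t_k]$.*

*Proof.* Before round $t_k$, the indices of stages $k,k+1,\dots$ affect only which losses are stored. They enter no computation of a model or gradient estimate. By induction on $t$, each $w_t$ with $t<t_k$ and each $f_t$ with $t\le t_k$ is therefore determined by the variables generating $\mathcal F_{k-1}$, as are the earlier pairs. The indices of stage $k$ were drawn independently of those variables. ∎

**Lemma 2 (Bounded drift).** *For $t\le t'$ and $x\in\mathcal W$, we have $\Delta_{t'}(x)\le\Delta_t(x)+2(1-t/t')$. Moreover, $1-t_a/t_k\le2\alpha(k-a)$ for $a<k$.*

*Proof.* Let $x^*$ minimize $F_{t'}$ over $\mathcal W$. Then

$$
\Delta_{t'}(x)=\frac t{t'}\big(F_t(x)-F_t(x^*)\big)+\frac1{t'}\sum_{t<j\le t'}\big(f_j(x)-f_j(x^*)\big).
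$$

The first term is at most $\Delta_t(x)$, and each summand is at most $2$. For the second claim, sum $t_i-t_{i-1}\le\alpha t_{i-1}+1\le2\alpha t_k$ over $a<i\le k$. ∎

The next lemma treats a Hölder loss as smooth up to an additive error, in the spirit of [25].

**Lemma 3 (Approximate co-coercivity).** *Let $f$ satisfy Assumptions 1 and 2. Let $g_x\in\partial f(x)$, $g_y\in\partial f(y)$ and $B=f(x)-f(y)-\langle g_y,x-y\rangle$. Then $\|g_x-g_y\|^2\le\Lambda(B+\varepsilon)$.*

*Proof.* Let $q=g_x-g_y$, and assume $q\ne0$. If $\rho=\varepsilon$, then $\|q\|^2\le4=\Lambda\varepsilon$.

Otherwise $\rho=(\varepsilon/H)^{1/(1+\nu)}$. The function $\phi(z)=f(z)-f(y)-\langle g_y,z-y\rangle$ is convex and nonnegative. For $\ell>0$, $z=x-\ell q/\|q\|$ and $g_z\in\partial f(z)$,

$$
0\le\phi(z)\le\phi(x)+\langle g_z-g_y,z-x\rangle\le B-\ell\|q\|+H\ell^{1+\nu}.
$$

Choose $\ell=((B+\varepsilon)/H)^{1/(1+\nu)}$, which gives $\|q\|\le2(B+\varepsilon)/\ell$. Since $1/(1+\nu)\ge1/2$, we have $\ell^2\ge\rho^2(B+\varepsilon)/\varepsilon$, and the claim follows. ∎

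**Lemma 4 (Variance of a snapshot).** *Let $a<k$ and suppose $\mathcal E_a$ holds. For every $x\in\mathcal W$ and $J$ uniform on $[t_k]$, we have $\|r_a(x;J)\|\le2$ and*

$$
\mathbb E_J\|r_a(x;J)\|^2\le2\Lambda\Delta_{t_k}(x)+6\Lambda\varepsilon(k-a).
$$

*Proof.* The norm bound follows from Assumption 1. Let $x^*$ minimize $F_{t_k}$ over $\mathcal W$. By the optimality condition and the subdifferential sum rule, there are $g_j\in\partial f_j(x^*)$ whose average $\bar g$ satisfies $\langle\bar g,y-x^*\rangle\ge0$ for all $y\in\mathcal W$. Averaging Lemma 3 gives, for all such $y$,

$$
\frac1{t_k}\sum_{j\le t_k}\|\nabla f_j(y)-g_j\|^2\le\Lambda\big(\Delta_{t_k}(y)+\varepsilon\big).
$$

Put $\gamma=1-t_a/t_k$. Indices $j>t_a$ contribute at most $\gamma$ to the second moment. For the other indices, add and subtract $g_j$, and apply the display at $y=x$ and $y=x_a$. This yields

$$
\mathbb E_J\|r_a(x;J)\|^2\le\gamma+2\Lambda\big(\Delta_{t_k}(x)+\varepsilon\big)+2\Lambda\big(\Delta_{t_k}(x_a)+\varepsilon\big).
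$$

By Lemma 2, $\Delta_{t_k}(x_a)\le\varepsilon/2+2\gamma$, so the right side is at most $2\Lambda\Delta_{t_k}(x)+5\Lambda\varepsilon+5\Lambda\gamma$. Finally, $\gamma\le\varepsilon(k-a)/50$. ∎

**Lemma 5 (One-stage model analysis).** *Condition on $\mathcal F_{k-1}$ and suppose $\mathcal E_{k-1}$ holds. Then $\Delta_{t_k}(x_k)\le\varepsilon/2$ with probability at least $1-e^{-L}$.*

*Proof.* Let $x^*$ minimize $F_{t_k}$ over $\mathcal W$. Write $r_i=r_{k-1}(y_i;J_{k,i})$ and $v=(t_{k-1}/t_k)v_{k-1}$, so that $\|v\|\le2$. Let $\mathbb E_i$ denote expectation given also $J_{k,1},\dots,J_{k,i-1}$. Put $\bar r_i=\mathbb E_ir_i$ and $V_i=\mathbb E_i\|r_i\|^2$.

The projection step satisfies

$$
\langle v+r_i,y_{i+1}-x^*\rangle\le\frac{\|y_i-x^*\|^2-\|y_{i+1}-x^*\|^2-\|y_i-y_{i+1}\|^2}{2\eta}.
$$

Add $\langle v+r_i,y_i-y_{i+1}\rangle$ to both sides, and use

$$
\langle r_i,y_i-y_{i+1}\rangle\le\frac\eta2\|r_i\|^2+\frac1{2\eta}\|y_i-y_{i+1}\|^2.
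$$

The terms $\langle v,y_i-y_{i+1}\rangle$ telescope to at most $4$. Hence

$$
\sum_{i=1}^n\langle v+r_i,y_i-x^*\rangle\le\frac2\eta+4+\frac\eta2\sum_{i=1}^n\|r_i\|^2 .
$$

By Lemma 1, (2) and $\mathcal E_{k-1}$, the vector $v+\bar r_i$ is within $\alpha$ of $\nabla F_{t_k}(y_i)$. Convexity therefore gives

$$
\sum_i\Delta_{t_k}(y_i)\le\frac2\eta+4+2\alpha n+\sum_iZ_i,\qquad Z_i=\frac\eta2\|r_i\|^2+\langle\bar r_i-r_i,y_i-x^*\rangle. \tag{4}
$$

We have $|Z_i|\le9$, $\mathbb E_iZ_i=\eta V_i/2$ and $\mathbb E_iZ_i^2\le2\eta^2V_i+8V_i\le9V_i$. Since $e^z\le1+z+z^2$ for $|z|\le1$, it follows that $\mathbb E_ie^{\eta Z_i}\le e^{10\eta^2V_i}$. Markov's inequality for the associated supermartingale shows that, with probability at least $1-e^{-L}$,

$$
\sum_iZ_i\le10\eta\sum_iV_i+L/\eta .
$$

By Lemma 4, $10\eta V_i\le\Delta_{t_k}(y_i)/30+\varepsilon/10$. Substituting into (4) and using $L\ge1$,

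$$
\frac{29}{30}\cdot\frac1n\sum_i\Delta_{t_k}(y_i)\le\frac{2+L}{\eta n}+\frac4n+\frac\varepsilon{50}+\frac\varepsilon{10}\le0.43\,\varepsilon .
$$

Jensen's inequality completes the proof. ∎

**Lemma 6 (One-stage gradient analysis).** *Condition on $\mathcal F_{k-1}$ and $J_{k,1},\dots,J_{k,n}$. Suppose $\mathcal E_{k-b(k)}$ holds and $\Delta_{t_k}(x_k)\le\varepsilon/2$. Then $\mathcal E_k$ holds with probability at least $1-2e^{-L}$.*

*Proof.* Let $a=k-b(k)$. By Lemmas 1 and 4, the vectors $r_a(x_k;J'_{k,i})$ are i.i.d., with norm at most $2$ and second moment at most $7\Lambda\varepsilon b(k)$. By (3), with the stated probability their average deviates from its mean by at most

$$
\frac{4L}{m_k}+\sqrt{\frac{14\Lambda\varepsilon b(k)L}{m_k}}\le\frac{\varepsilon}{100h}=\frac\alpha h .
$$

By (2), the bias of $v_k$ is at most $\alpha\omega(a)/h$. The claim follows from $\omega(k)=\omega(a)+1$. ∎

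### A.4 Proof of Theorem 1

By Lemmas 5 and 6, the probability that $k$ is the first index at which $\mathcal E_k$ fails is at most $3e^{-L}=\delta/K$. So all these events hold with probability at least $1-\delta$.

Rounds $t\le t_0$ are accurate by construction. If $t_k$ is the last update time with $t_k\le t$, then $t\le(1+\alpha)t_k$. Lemma 2 gives $\Delta_t(x_k)\le\varepsilon/2+2\alpha\le\varepsilon$.

The buffer holds at most $t_0+Kn+\sum_km_k$ losses. Since $\sum_{k\le K}b(k)\le\sum_{i<h}2^i\lfloor K/2^i\rfloor\le Kh$, this is $O(Kh^3L/\rho^2)$. Substituting $K=O(\varepsilon^{-1}\log T)$ gives the stated bound. ∎

## Appendix B. Proof of the Lower Bound (Theorem 3)

### B.1 Preliminary

**Parameters.** Set

$$
R=1200,\quad P=\Big\lfloor\frac1{40\varepsilon}\Big\rfloor,\quad M=\Big\lfloor\frac1{16R^2\rho^2}\Big\rfloor,\quad N=2PM,\quad \mu=\frac1{2P},\quad \theta=\frac\rho{2P+1}.
$$

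For small $\varepsilon_0$ we have $R\rho\le1/4$, $M\ge1$ and $20\varepsilon\le\mu\le30\varepsilon$. Also $2N\le T$ and $N=\Theta(1/(\varepsilon\rho^2))$. It suffices to defeat learners with $s\le N/4$. Split $[N]$ into groups $I_1,\dots,I_M$ of size $2P$, and let $i(j)$ be the group of $j$.

**Gates.** A *gate* is a pair $g=(k,A)$ with $k\in[P]$ and $A\subseteq[N]$. It *applies* to the indices $j\notin A$. For every gate the adversary independently draws:

- a key $u_g$, uniform on $\{\pm d^{-1/2}\}^d$;
- group directions $e_{i,g}\sim\mathcal N(0,I/d)$ for $i\in[M]$;
- fingerprints $z_{j,g}\sim\mathcal N(0,I/d)$ for $j\in[N]$.

Define

$$
a_{j,g}=R\rho\,u_g-e_{i(j),g}-z_{j,g},\qquad \mathcal C_j=\{w\in\mathbb R^d:\langle a_{j,g},w\rangle\le\rho\text{ for all gates }g\text{ that apply to }j\}.
$$

**The first $N$ losses.** Let $\kappa=\varepsilon/(2\rho)$ and $\beta=\varepsilon/\rho^2$. Define the Huber function $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and $\psi'(r)=\min\{\beta r,\kappa\}$. For $j\le N$, set

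$$
f_j(w)=\psi(\operatorname{dist}(w,\mathcal C_j)),\qquad\text{so that}\qquad f_j(w)\ge\max\{0,\ \kappa\operatorname{dist}(w,\mathcal C_j)-\varepsilon/8\}. \tag{5}
$$

**The adaptive losses.** There follow $P$ periods of $2M$ rounds each. Start with $A_0=\emptyset$. At the start of period $k$, the adversary *opens* the gate $g_k=(k,A_{k-1})$. Throughout the period it plays

$$
w\mapsto\tfrac12\langle u_{g_{k-1}}-u_{g_k},w\rangle,\qquad u_{g_0}:=0 .
$$

It reads the model $\hat w_k$ published in the last round of the period and updates the set of *accused* indices:

$$
A_k=A_{k-1}\cup\{j\in[N]:\langle z_{j,g_k},\hat w_k\rangle>\theta\}.
$$

After round $2N$ it plays zero losses.

The linear losses telescope. At the last round $t\le2N$ of period $k$,

$$
F_t=\frac Nt\,\Phi_k,\qquad \Phi_k(w)=\frac1N\sum_{j\le N}f_j(w)-\mu\langle u_{g_k},w\rangle. \tag{6}
$$

### B.2 Overview of the Proof

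The linear term in (6) forces the model toward the current key. This violates the constraints of the open gate unless the model also moves along most group directions. The learner sees a group direction only with the fingerprint of a stored example added to it, so moving along that direction exposes such an example. The next gate does not apply to exposed examples, which therefore reveal nothing about it. Each period thus uses up more than $M/2$ stored examples.

To make this precise we use an *ideal game*. It has the same learner, adversary and random draws as the real game. Its oracle, however, answers a query to $f_j$, $j\le N$, as if $\mathcal C_j$ were defined only by the gates opened so far. We may assume that the learner respects its buffer and query limits whatever answers it receives.

The ideal game has two properties.

- All answers in the first $N$ rounds are zero. Hence $S:=B_N$ is determined by the learner's random bits.
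- Each opened gate is selected using only those bits and the vectors of previously opened gates. Given the bits and the opened gates with their vectors, the vectors of all other gates therefore retain their original independent distribution.

### B.3 Proof of Technical Lemmas

**Lemma 7 (Admissible losses).** *All losses satisfy Assumptions 1 and 2.*

*Proof.* This is immediate for the linear losses. For $j\le N$, the set $\mathcal C_j$ is closed, convex and contains $0$, and $\psi$ is convex and nondecreasing. So $f_j$ is convex.

The gradient of $f_j$ is the projection of $\beta(w-\Pi_{\mathcal C_j}w)$ onto the ball of radius $\kappa\le1/2$. Both that projection and $I-\Pi_{\mathcal C_j}$ are nonexpansive. Gradients at points a distance $r$ apart thus differ by at most

$$
\min\{\beta r,2\kappa\}\le(\beta r)^\nu(2\kappa)^{1-\nu}=\varepsilon\rho^{-(1+\nu)}r^\nu\le Hr^\nu. \qquad ∎
$$

**Lemma 8 (A good comparator).** *With probability at least $0.99$, the following holds for every gate $g$. We have $\|a_{j,g}\|\le2$ for all $j$, and the point $w_g^*=\frac12u_g+R\rho\sum_ie_{i,g}$ satisfies*

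$$
\|w_g^*\|\le1,\qquad\langle u_g,w_g^*\rangle\ge0.4,\qquad w_g^*\in\bigcap_{j\le N}\mathcal C_j .
$$

*Proof.* Consider two of the drawn vectors, possibly equal. By Bernstein's inequality for subexponential variables [26, Theorem 2.8.1], their inner product differs from its mean by more than $\rho^2$ with probability at most $2e^{-c'd\rho^4}$, for an absolute $c'>0$. There are $e^{O(N)}$ pairs, and $d\rho^4\ge C\varepsilon^{-3}\ge CN$. For large $C$, with probability at least $0.99$ the Gram matrix is therefore entrywise within $\rho^2$ of the identity.

On this event, linear combinations with coefficient vectors $p,q$ have inner product within $\rho^2\|p\|_1\|q\|_1$ of $\langle p,q\rangle$. The coefficients of $a_{j,g}$ have $\ell_1$ norm at most $3$. Those of $w_g^*$ have $\ell_1$ norm $\frac12+R\rho M\le1/(3\rho)$. Hence

$$
\|a_{j,g}\|^2\le\tfrac1{16}+2+9\rho^2\le4,\qquad\|w_g^*\|^2\le\tfrac14+\tfrac1{16}+\tfrac19\le1,\qquad\langle u_g,w_g^*\rangle\ge\tfrac12-\tfrac\rho3\ge0.4 .
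$$

The coefficient vectors of $a_{j,g'}$ and $w_g^*$ have inner product $-R\rho/2$ if $g'=g$, and $0$ otherwise. Thus $\langle a_{j,g'},w_g^*\rangle\le\rho$ in both cases. ∎

**Lemma 9 (Unopened gates are invisible).** *With probability at least $0.99$, the real and ideal games have identical transcripts.*

*Proof.* Consider a query to $f_j$, $j\le N$, at a point $w$ in the ideal game. Let $p$ be the projection of $w$ onto the set that the ideal oracle uses. This set contains $0$, so $\|p\|\le1$.

Given the past, for each unopened gate $g$ the variable $\langle a_{j,g},p\rangle$ is centered and subgaussian with variance proxy at most $3/d$. A union bound shows that some query and some unopened gate give $\langle a_{j,g},p\rangle>\rho$ with probability at most

$$
QP2^Ne^{-d\rho^2/6}\le0.01 .
$$

Outside this event, every such $p$ lies in the smaller set $\mathcal C_j$, so $p=\Pi_{\mathcal C_j}w$. The value and gradient depend only on $w-p$, so the two oracles agree. Induction over the queries finishes the proof. ∎

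**Lemma 10 (Tracing).** *In the ideal game, with probability at least $0.99$, the following holds for all $k\in[P]$:*

1. *$A_k\subseteq S$.*
2. *If $I_i$ is disjoint from $A_k\setminus A_{k-1}$, then $\langle e_{i,g_k},\hat w_k\rangle\le\rho$.*

*Proof.* Fix $k$, and condition on the learner's bits and on $g_1,\dots,g_{k-1}$ with their vectors. This fixes $S$, $A_{k-1}$ and the identity of $g_k$, whose vectors still have their original law. We drop the subscript $g_k$ and write $U=S\setminus A_{k-1}$.

After round $N$, the learner can query $f_j$ with $j\le N$ only if $j\in S$. The gate $g_k$ does not apply to $A_{k-1}$. Therefore $\hat w_k$ is a function of

$$
u\quad\text{and}\quad(e_{i(j)}+z_j)_{j\in U}. \tag{7}
$$

Define $\zeta_i=e_i-\sum_{j\in I_i\cap U}z_j$. For $j\in I_i\cap U$, the cross-covariance of $\zeta_i$ and $e_i+z_j$ is $I/d-I/d=0$. For $j\in U$ in another group it is also zero. By joint Gaussianity, and since $u$ is drawn independently, $\zeta_i$ is independent of (7). So is $z_j$ for each $j\notin S$.

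Each of these vectors is centered Gaussian with covariance at most $(2P+1)I/d$, and $\|\hat w_k\|\le1$. Hence the inequalities

$$
\langle\zeta_i,\hat w_k\rangle\le\theta\quad(i\in[M]),\qquad\langle z_j,\hat w_k\rangle\le\theta\quad(j\notin S)
$$

hold in all periods, except with probability at most

$$
P(M+N)\exp\Big(-\frac{d\rho^2}{2(2P+1)^3}\Big)\le0.01 .
$$

The second family gives claim 1 by induction on $k$. Under the hypothesis of claim 2, every $j\in I_i\cap U$ has $\langle z_j,\hat w_k\rangle\le\theta$. Therefore

$$
\langle e_i,\hat w_k\rangle=\langle\zeta_i,\hat w_k\rangle+\sum_{j\in I_i\cap U}\langle z_j,\hat w_k\rangle\le(2P+1)\theta=\rho. \qquad ∎
$$

### B.4 Proof of Theorem 3

The events of Lemmas 8–10 hold together with probability at least $0.97$. Suppose that they hold and that the real run is $\varepsilon$-accurate. We derive a contradiction.

Fix a period $k$. By (6) and Lemma 8,

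$$
\Phi_k(\hat w_k)\le\Phi_k(w_{g_k}^*)+2\varepsilon\le-0.4\mu+0.1\mu=-0.3\mu .
$$

Since $f_j\ge0$ for $j\le N$ and $\langle u_{g_k},\hat w_k\rangle\le1$, this implies

$$
\langle u_{g_k},\hat w_k\rangle\ge0.3,\qquad\frac1N\sum_{j\le N}f_j(\hat w_k)\le0.7\mu\le21\varepsilon. \tag{8}
$$

We claim that $|A_k\setminus A_{k-1}|>M/2$. Otherwise at least $M/2$ groups contain no newly accused index. These groups contain at least $N/2$ indices, of which at least $N/4$ lie outside $S$.

Take such an index $j$. By Lemma 10, $j\notin A_k$, so the gate $g_k$ applies to $j$ and $\langle z_{j,g_k},\hat w_k\rangle\le\theta\le\rho$. The same lemma gives $\langle e_{i(j),g_k},\hat w_k\rangle\le\rho$. Consequently

$$
\langle a_{j,g_k},\hat w_k\rangle-\rho\ge0.3R\rho-3\rho=357\rho .
$$

As $\|a_{j,g_k}\|\le2$, we obtain $\operatorname{dist}(\hat w_k,\mathcal C_j)\ge357\rho/2$. By (5), $f_j(\hat w_k)\ge357\varepsilon/4-\varepsilon/8>89\varepsilon$. The average in (8) then exceeds $89\varepsilon/4>21\varepsilon$, which proves the claim.

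Summing over the periods gives $|A_P|>PM/2=N/4\ge|S|$. This contradicts $A_P\subseteq S$, so the run is $\varepsilon$-accurate with probability at most $0.03$. ∎

## Appendix C. Proof for Oblivious Streams (Proposition 2)

### C.1 Upper bound

Keep $n$ slots, and in round $t$ overwrite each slot independently with $f_t$ with probability $1/t$. For a fixed stream and a fixed $t$, the slots are i.i.d. uniform over $f_1,\dots,f_t$. Make one pass of projected SGD over them from a fixed starting point, with step size $2/\sqrt n$, and publish the average iterate.

The linearized regret of this pass is at most $2\sqrt n$. Replacing sampled gradients by $\nabla F_t$ adds a martingale with increments bounded by $4$. By Azuma's inequality, with probability at least $1-\delta/T$,

$$
\Delta_t(w_t)\le\frac2{\sqrt n}+4\sqrt{\frac{2\ln(T/\delta)}n}.
$$

A union bound over $t$ proves the claim. ∎

### C.2 Lower bound

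Let $N=\lceil\varepsilon^{-2}\rceil$ and let $e$ be the first basis vector. Independently draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$ and a uniform sign $\sigma$. Then draw independent signs $\sigma_1,\dots,\sigma_N$ with mean $2^{12}\varepsilon\sigma$, and let $\bar\sigma$ be their average. By Chebyshev's inequality, $\sigma\bar\sigma>2^{11}\varepsilon$ with probability at least $0.99$.

Define $\chi$ by $\chi(0)=0$ and $\chi'(r)=\frac12\min\{\max\{r,0\},\frac18\}$. The stream consists of

$$
f_j(w)=\chi\big(\langle u,w\rangle-\tfrac14+\tfrac18\sigma_j\langle e,w\rangle\big),\qquad j\le N,
$$

followed by $N$ copies of $-\langle u,w\rangle/16$ and then zeros. These losses are convex and $1$-Lipschitz. Their gradients at distance $r$ differ by at most $\min\{r,1\}\le Hr^\nu$.

We have $\chi(r)\ge(r-\frac1{16})/16$, with equality for $r\ge\frac18$. Hence, on $\mathcal W$,

$$
2F_{2N}(w)\ge-\frac5{256}+\frac{\bar\sigma\langle e,w\rangle}{128},
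$$

with equality when $\langle u,w\rangle\ge\frac12$. For $d\ge36$, the point $w^\circ=\frac34u-\frac14\sigma e\in\mathcal W$ satisfies $\langle u,w^\circ\rangle\ge\frac12$ and $\sigma\langle e,w^\circ\rangle\le-\frac18$. So when $\sigma\bar\sigma>2^{11}\varepsilon$, every $w$ with $\sigma\langle e,w\rangle\ge0$ has $\Delta_{2N}(w)\ge|\bar\sigma|/2^{11}>\varepsilon$.

Compare the real run with one in which all queries of the first $N$ rounds are answered by zero. In the latter, those queries are independent of $u$. Except with probability $Qe^{-d/128}\le0.01$, they all satisfy $\langle u,w\rangle\le\frac18$, and then the two runs coincide.

In the modified run, $B_N$ is independent of the signs. Thus $w_{2N}$ depends on $\sigma$ only through at most $s$ of the $\sigma_j$. The Kullback–Leibler divergence between their laws under $\sigma=\pm1$ is $O(s\varepsilon^2)$. For small $c$, Pinsker's inequality gives $\Pr[\sigma\langle e,w_{2N}\rangle<0]\le0.6$.

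The real run is therefore $\varepsilon$-accurate with probability at most $0.62<2/3$. By averaging, the same bound holds for some fixed stream. ∎
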